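# THE CRITICAL COVARIANCE EXPONENT FOR OPTIMAL BANDWIDTH SELECTION UNDER ASSOCIATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Consider a stationary associated sequence in $\mathbb R^d$ with a bounded density and covariances $O(j^{-a})$, and a kernel satisfying mild conditions on its Fourier transform. If $a>1+2/d$, least squares cross-validation with the tied pairs left out is almost surely asymptotically optimal for the integrated squared error, among all positive bandwidths. No smoothness of the density and no regularity of the joint distributions is required. If $a<1+2/d$, every estimator loses a power of the sample size against the best bandwidth, for some such sequence and along a subsequence.

KEYWORDS: kernel estimation, association, cross-validation, ties, diagonal decomposition.

AMS SUBJECT CLASSIFICATION (2020): 62G07, 62G20, 60F15.

## 1. Introduction

Convergence rates for kernel density estimators based on associated samples are usually obtained under two kinds of conditions, one on the decrease of the covariances and one on the joint distributions. Masry [13] assumed that joint densities exist. Henriques, Oliveira [11], following Oliveira [15], allowed the distributions of pairs to charge the diagonal, so that the sample may contain ties. For geometrically decreasing covariances they found almost sure rates within a small power of $n$ of those for independent samples. For polynomial decrease their inequalities give no almost sure rate. Under other notions of weak dependence, Ragache, Wintenberger [16] proved almost sure uniform rates that lose a power of $n$ in the polynomial case, and Dedecker, Merlevède [5] bounded integrated risks without joint densities. In all these results the bandwidth is deterministic, and choosing it well requires knowledge of the distribution.

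For independent samples the choice can be left to the data. After work of Hall [8], Stone [19] proved that the cross-validation of Rudemo [17] and Bowman [1] is almost surely as good as the best bandwidth, under boundedness conditions alone on the density. Hart, Vieu [10] obtained optimality under strong mixing, with a smooth density, bivariate densities and a restricted range of bandwidths; see also Hall, Lahiri, Truong [9] and Claeskens, Hall [4]. Lerasle [12] proved oracle inequalities for projection estimators under $\beta$- and $\tau$-mixing, using block resampling. These results do not cover associated sequences subject only to a covariance condition. Moreover, ties are known to damage cross-validation, as discussed for rounded data by Silverman [18], Chiu [3] and Żychaluk, Patil [20].

The present article finds the covariance exponent at which optimal selection becomes possible under association. The sequence is stationary with a bounded density on $\mathbb R^d$, the kernel satisfies (A3) below, and the loss is the integrated squared error. Suppose that the covariances are $O(j^{-a})$.

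For $a>1+2/d$, Theorem 3.5 gives an almost sure equivalent of the error, simultaneously for all bandwidths. The dependence enters only through the total mass $\theta$ that the pairs $(X_0,X_j)$ put on the diagonal, and its effect is to replace $n$ by $n/\theta$. Theorem 3.6 shows that Stone's conclusion holds once the tied pairs are deleted from the criterion. No tuning parameter is involved. For $a<1+2/d$, Theorem 4.4 shows that no estimator whatever can match even the order of the error of the best bandwidth over the whole class. On the real line the critical exponent is thus $3$. The boundary case $a=1+2/d$ is not decided here.

The usual proofs for cross-validation use high moments of a degenerate $U$-statistic, which our assumptions do not control adequately. Instead, we write the Laplace transform of a positive quadratic statistic as the characteristic function of a sum of values of an auxiliary Gaussian field. Approximation to independence and blocking, the tools of Newman [14] also used in [11], apply to this sum. The Gaussian identity is classical, as is the link between Gaussian projections and concentration of the norm (Diaconis, Freedman [6]).

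## 2. Definitions and assumptions

Let $X_j$, $j\in\mathbb Z$, be random vectors in $\mathbb R^d$ with common density $f$. They are associated (Esary, Proschan, Walkup [7]) if any two bounded coordinatewise nondecreasing functions of finitely many of their coordinates have nonnegative covariance. Put
$$c_j=\sum_{k,l=1}^d\operatorname{Cov}(X_{0,k},X_{j,l}).$$
The norm and inner product of $L^2(\mathbb R^d)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Fourier transform is $\mathcal Fg(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$, and similarly for measures.

Given a kernel $K$ and $h>0$, let $K_h=h^{-d}K(\cdot/h)$ and
$$\widehat f_{n,h}(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad \mathrm{ISE}_n(h)=\|\widehat f_{n,h}-f\|^2 .$$
The criterion to be minimized is
$$\mathrm{CV}_n(h)=\|\widehat f_{n,h}\|^2-\frac2{n^2}\sum_{\substack{1\le i,j\le n\\ X_i\ne X_j}}K_h(X_i-X_j).\tag{2.1}$$
The ordinary criterion has $i\neq j$ in place of $X_i\ne X_j$.

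We shall refer to the following assumptions.

**(A1)** The sequence $(X_j)$ is strictly stationary, associated and square integrable, and $f$ is bounded.

**(A2)** $c_j=O(j^{-a})$ for some $a>1+2/d$.

**(A3)** The kernel $K$ is real, even, continuous and integrable, and $\kappa=\mathcal FK$ satisfies:

- $|\kappa(\xi)|=O(|\xi|^{-s})$ at infinity, for some $s>d$;
- $\kappa(\xi)\ne1$ for $\xi\ne0$;
- $1-\kappa(\xi)\sim\Pi(\xi)$ as $\xi\to0$, where $\Pi$ is continuous, homogeneous of some degree $r>0$, and vanishes only at $0$.

The last two items hold with $r=2$ for every even probability density with finite variance. So (A3) covers the Gaussian kernel in every dimension, and the triangular, Epanechnikov and biweight kernels on the line. It also allows kernels of higher order, such as $\kappa=1-(1-e^{-|\xi|^2/2})^m$.

Define
$$\theta=\sum_{j\in\mathbb Z}\mathrm P(X_j=X_0),\qquad T_n=\#\{(i,j):1\le i,j\le n,\ X_i=X_j\},$$
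$$B(h)=\|K_h*f-f\|^2,\qquad R_n(h)=B(h)+\frac{\theta\|K\|^2}{nh^d}.$$
Clearly $\theta\ge1$, and Lemma 2.2 will show that $\theta<\infty$. Constants $C$ may change from line to line and never depend on $n$ or $h$.

Under (A3), $|1-\kappa(\xi)|$ is comparable to $\min(1,|\xi|^r)$. Hence $B(h)$ is comparable to $\int|\mathcal Ff(\xi)|^2\min(1,|h\xi|^{2r})\,d\xi$, which is nondecreasing in $h$. It follows that
$$C^{-1}\min(1,h^{2r})\le B(h)\le C,\qquad R_n(g)\le C\big(R_n(h)+R_n(h')\big)\quad\text{if } h\le g\le h'.\tag{2.2}$$

Association will be used through the following form of Newman's inequality; see Bulinski, Shashkin [2, Chapter 1].

**Lemma 2.1.** *Suppose* (A1) *holds. Let $I,J\subset\mathbb Z$ be finite and disjoint, and let $F,G$ be complex functions with Lipschitz constants $L_F,L_G$ in each real coordinate. Then*
$$\big|\mathbb E[F(X_I)G(X_J)]-\mathbb EF(X_I)\,\mathbb EG(X_J)\big|\le4L_FL_G\sum_{i\in I,\,j\in J}c_{|i-j|}.$$

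Bounded Lipschitz functions of finitely many variables are dense in $L^2$, so (A1) and (A2) imply that the sequence is ergodic.

The letter $N$ always denotes a power of $2$. We shall use the Rademacher–Menshov bound: if $\mathbb E(\sum_{i\in I}Y_i)^2\le\sigma^2|I|$ for all intervals $I$, then
$$\mathbb E\max_{n\le N}(Y_1+\dots+Y_n)^2\le(\log_22N)^2N\sigma^2.\tag{2.3}$$

Under (A2), set
$$b=\frac{ad}{d+2}>1,\qquad \rho_j=|j|^{-b/d}.$$
Decreasing $a$ if necessary, we suppose $b<2$. For a real $\varphi\in C_c^\infty(\mathbb R^d)$ and $h>0$, introduce the $L^2$-valued variables
$$Z_j=\varphi(X_j/h-\cdot)-\mathbb E\varphi(X_j/h-\cdot),$$
and put
$$S_I=\sum_{j\in I}Z_j,\qquad V_{n,h}=\frac1n\|S_{[1,n]}\|^2,\qquad\theta_h=\sum_{j\in\mathbb Z}\mathbb E\langle Z_0,Z_j\rangle .$$
Constants may depend on $\varphi$. Let $k(x)=\int\varphi(x+z)\varphi(z)\,dz$. Since $f$ is bounded,
$$\big|\langle Z_i,Z_j\rangle-k((X_i-X_j)/h)\big|\le Ch^d.\tag{2.4}$$

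The next lemma takes the place of any assumption on the distributions of pairs.

**Lemma 2.2.** *Suppose* (A1) *and* (A2) *hold. For $j\neq0$ and $h>0$,*
$$\mathrm P(|X_j-X_0|\le h)\le C\max(h^d,|j|^{-b}),\qquad|\mathbb E\langle Z_0,Z_j\rangle|\le C|j|^{-b}.\tag{2.5}$$
*Consequently $\theta<\infty$, $0\le\theta_h\le C$, and $\theta_h\to\theta\|\varphi\|^2$ as $h\to0$. For every finite $I$,*
$$\mathbb E\|S_I\|^2\le C|I|,\qquad|\mathbb EV_{n,h}-\theta_h|\le Cn^{1-b}.\tag{2.6}$$
*Finally, there is $C_1\ge\sup_h\theta_h$ such that, for all $J\geq1$,*
$$\mathbb E(V_{n,h}-C_1J)_+\le C(J^{1-b}+nh^d).\tag{2.7}$$

*Proof:* Plancherel's formula and Lemma 2.1 give
$$|\mathbb E\langle Z_0,Z_j\rangle|=(2\pi)^{-d}\left|\int|\mathcal F\varphi(\xi)|^2\Big(\mathbb Ee^{i\xi\cdot(X_0-X_j)/h}-|\mathcal Ff(\xi/h)|^2\Big)d\xi\right|\le Ch^{-2}|j|^{-a}.$$
For $h\ge\rho_j$ this is at most $C|j|^{-b}$. Apply it to one $\varphi\ge0$ for which $k\ge1$ on the unit ball. With (2.4), we obtain the first inequality in (2.5) for $h\ge\rho_j$, and then for smaller $h$ by monotonicity. The second inequality for $h<\rho_j$ follows from the first and (2.4), because $k$ has compact support.

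Summation gives (2.6), which also shows that $\theta_h\geq0$. By (2.4), $\mathbb E\langle Z_0,Z_j\rangle\to k(0)\mathrm P(X_j=X_0)$ as $h\to0$, so dominated convergence gives the limit of $\theta_h$. Again by (2.4),
$$V_{n,h}\le C_1J+Cnh^d+\frac Cn\sum_{\substack{1\le i,j\le n\\|i-j|>J}}\mathbf 1\{|X_i-X_j|\le Ch\},$$
and (2.7) follows from (2.5). ∎

**Lemma 2.3.** *Suppose* (A1) *and* (A2) *hold. Then $T_n/n\to\theta$ almost surely. If $\varepsilon_N>0$ and $\sum_NN\varepsilon_N^d<\infty$, then almost surely*
$$\frac1N\#\{(i,j):1\le i,j\le N,\ 0<|X_i-X_j|\le\varepsilon_N\}\longrightarrow0 .$$

*Proof:* The ergodic theorem, applied to the integrable variable $\#\{j:X_j=X_0\}$, gives $\limsup T_n/n\le\theta$. Applied to finitely many lags, it gives the reverse bound for the lower limit.

For the second statement, the pairs with $\rho_{i-j}<\varepsilon_N$ contribute a term with expectation at most $CN\varepsilon_N^d$, by (2.5). This is summable. For fixed $\varepsilon>0$ and large $N$, the other pairs contribute at most the ergodic average of
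$$\#\{j\ne0:0<|X_j-X_0|\le\min(\varepsilon,\rho_j)\}.$$
The expectation of this variable tends to $0$ with $\varepsilon$, by (2.5) and dominated convergence. ∎

## 3. Main results

Both $\mathrm{ISE}_n$ and $\mathrm{CV}_n$ contain terms that are quadratic in the centered empirical measure and terms that are linear in it. Three lemmas deal with the former and one with the latter.

Since $d(a-1)>2$, we may fix $\eta\in(0,d/3)$ such that
$$\delta_1=(d-3\eta)(a-1)-2>0 .$$

**Lemma 3.1.** *Suppose* (A1) *and* (A2) *hold, and let $\lambda>d$. There are $\delta>0$ and $C$ such that*
$$\mathbb E|V_{n,h}-\theta_h|\le Ch^\delta\qquad\text{whenever } 0<h\le1,\quad h^{\eta-d}\le n\le h^{-\lambda}.$$

*Proof:* We may suppose $h$ small. Call a quantity negligible if it is bounded by a constant times a fixed positive power of $h$. Put
$$p=\lceil h^{2\eta-d}\rceil,\qquad q=\lceil h^{3\eta-d}\rceil,\qquad m=\lfloor n/(p+q)\rfloor.$$
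Then $q/p$, $p/n$, $1/m$ and $ph^d$ are all $O(h^\eta)$. Choose in $[1,n]$ intervals $I_1,\dots,I_m$ of length $p$, separated by gaps of length $q$. They leave $O(nh^\eta)$ indices uncovered.

*Step 1: linearization.* Let $G$ be a centered stationary Gaussian field on $\mathbb R^d$ with covariance function $k$, independent of the sample. It has a smooth version, being the convolution of $\varphi$ with white noise. Define
$$W_j=G(X_j/h)-\int G(x/h)f(x)\,dx,\qquad U_t=n^{-1/2}\sum_{j\in I_t}W_j.$$
Given the sample, the $W_j$ are centered and jointly Gaussian, with covariances $\langle Z_i,Z_j\rangle$. Therefore
$$\mathbb Ee^{-V_{n,h}/2}=\mathbb E\exp\Big(in^{-1/2}\sum_{j=1}^nW_j\Big)=\mathbb E\prod_{t=1}^me^{iU_t}+O(h^{\eta/2}),\tag{3.1}$$
where the error is bounded by applying (2.6) to the uncovered indices.

*Step 2: approximation to independence.* Write $\mathbb E_X$ for expectation with $G$ fixed, and let
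$$\Delta=\mathbb E_X\prod_{t=1}^me^{iU_t}-\big(\mathbb E_Xe^{iU_1}\big)^m .$$
In each $G(X_j/h)$, replace $X_j$ by its projection on the ball of radius $n$, keeping the centering constants. This changes $\Delta$ by at most $4n\mathrm P(|X_0|>n)=O(1/n)$.

After the replacement, any product of the $e^{iU_t}$ has Lipschitz constant at most $H/(h\sqrt n)$ in each coordinate, where $H=\sup_{|x|\le n/h}|\nabla G(x)|$. Separating the blocks one at a time with Lemma 2.1, we get
$$|\Delta|\le\frac Cn+\frac{4H^2}{h^2}\sum_{j>q}c_j\le\frac Cn+CH^2h^{\delta_1}.$$
By the Sobolev embedding, the supremum of $|\nabla G|$ on a unit ball has moments of all orders. Covering by $O((n/h)^d)$ unit balls gives $\mathbb EH^u\le C_u(n/h)^d$ for every $u\geq2$. Hence $\mathbb EH^2\le C_\varepsilon(n/h)^\varepsilon$ for every $\varepsilon>0$. As $n\le h^{-\lambda}$, a small $\varepsilon$ shows that $\mathbb E|\Delta|$ is negligible.

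*Step 3: the product term.* Let $v=m\,\mathbb E_XU_1^2$. Since $\mathbb E_XU_1=0$, Taylor's formula gives
$$\Big|\big(\mathbb E_Xe^{iU_1}\big)^m-e^{-v/2}\Big|\le m\,\mathbb E_X\min(U_1^2,|U_1|^3)+\frac{v^2}{8m}.\tag{3.2}$$
Given the sample, $U_1$ is normal with variance $pV_{p,h}/n$. So the expectation of the first term on the right is at most
$$C\,\mathbb E\Big[V_{p,h}\min\big(1,(pV_{p,h}/n)^{1/2}\big)\Big]\le C\big((pJ/n)^{1/2}+J^{1-b}+ph^d\big).$$
Here we split according to whether $V_{p,h}\le2C_1J$, and used (2.6) and (2.7). With $J=h^{-\eta/2}$ the bound is negligible.

Next, $\mathbb Ev=(mp/n)\mathbb EV_{p,h}$ differs negligibly from $\theta_h$. If $S'$ is an independent copy of $S=S_{I_1}$, the formula for the covariance of squares of Gaussian variables gives
$$\operatorname{Var}v=2(m/n)^2\,\mathbb E\langle S,S'\rangle^2 .$$
For fixed $g\in L^2$,
$$\mathbb E\langle S,g\rangle^2\le p^2\,\mathbb E\big[(\varphi*g)(X_0/h)^2\big]\le p^2h^d\|f\|_\infty\|\varphi\|_1^2\|g\|^2.$$
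Taking $g=S'$ and using (2.6), we find $\operatorname{Var}v\le Cph^d$. Thus both $\mathbb E|v-\theta_h|$ and $\mathbb Ev^2/m$ are negligible.

*Step 4: convexity.* The preceding steps show that $\mathbb Ee^{-V_{n,h}/2}-e^{-\theta_h/2}$ is negligible. By (2.6), so is $\mathbb EV_{n,h}-\theta_h$. Since $\theta_h$ is bounded, for all $x\ge0$,
$$e^{-x/2}-e^{-\theta_h/2}+\tfrac12e^{-\theta_h/2}(x-\theta_h)\ge C^{-1}\min\big((x-\theta_h)^2,|x-\theta_h|\big).$$
Hence $\mathbb E\min((V_{n,h}-\theta_h)^2,|V_{n,h}-\theta_h|)$ is negligible, and the Cauchy–Schwarz inequality completes the proof. ∎

A bandwidth will be called dyadic if it is an integer power of $2$.

**Lemma 3.2.** *Suppose* (A1) *and* (A2) *hold, and let $\gamma>0$. Almost surely, $V_{n,h}\to\theta\|\varphi\|^2$ uniformly over the dyadic $h\le n^{-\gamma}$.*

*Proof:* We may suppose $\gamma<1/d$. Let $N/2<n\le N$ and $h_N=(N/2)^{-1/(d-\eta)}$, so that $\sum_NNh_N^d<\infty$. For $h<h_N$, (2.4) gives
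$$\Big|V_{n,h}-k(0)\frac{T_n}n\Big|\le CNh_N^d+\frac CN\#\{(i,j):1\le i,j\le N,\ 0<|X_i-X_j|\le Ch_N\}.$$
Lemma 2.3 settles this range.

There remain $O(\log N)$ dyadic bandwidths in $[h_N,(N/2)^{-\gamma}]$. Take $\delta\le\eta$ from Lemma 3.1 with $\lambda=2/\gamma$. Let $M$ be a power of $2$ comparable to $N^{\gamma\delta/2}$. Summing over these $h$, and over the multiples $n'$ of $N/M$ in $[N/2,N]$, we have
$$\mathbb E\sum_{h,n'}|V_{n',h}-\theta_h|\le CN^{-\gamma\delta/2}\log N.$$
This is summable in $N$, so the claim holds for the sample sizes $n'$.

To interpolate, let $J=\sqrt M$. For large $N$ and every $L\le N$,
$$\mathbb E(V_{L,h}-C_1J)_+\le C(J^{1-b}+h^\delta).$$
This follows from Lemma 3.1 if $L\ge h^{\eta-d}$, and from (2.7) otherwise. Let $L\le N/M$ be a power of $2$, and partition $[1,N]$ into intervals $I$ of length $L$. Then
$$\frac1N\max_I\|S_I\|^2\le\frac{C_1J}M+\frac LN\sum_I\Big(\frac{\|S_I\|^2}L-C_1J\Big)_+ .$$
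The expectation of the right side is at most $CN^{-\delta'}$ for some $\delta'>0$. There are $O(\log^2N)$ pairs $(L,h)$. By the Borel–Cantelli lemma, almost surely $\|S_I\|=o(\sqrt N/\log N)$, uniformly in $I$, $L$ and $h$.

If $n'$ is the largest multiple of $N/M$ not exceeding $n$, then $(n',n]$ is a disjoint union of at most $\log_2N$ such intervals. So $\|S_{(n',n]}\|=o(\sqrt N)$ uniformly. Since $n'/n\to1$, the result follows. ∎

Let $\nu_n=n^{-1}\sum_{j=1}^n\delta_{X_j}-f(x)\,dx$, and define
$$Q_n(w,h)=(2\pi)^{-d}\int w(h\xi)\,|\mathcal F\nu_n(\xi)|^2d\xi,\qquad\overline w=(2\pi)^{-d}\int w(\xi)\,d\xi .$$
From now on $\gamma=1/(4r+2d)$ and $h_+=n^{-\gamma}$. By (2.2),
$$\frac1{nh_+^d}=n^{-1/2}h_+^{2r}\le Cn^{-1/2}B(h)\qquad\text{for } h\ge h_+.\tag{3.3}$$

**Lemma 3.3.** *Suppose* (A1)–(A3) *hold. Let $w$ be real, even and continuous, with $|w(\xi)|\le C(1+|\xi|)^{-s}$ for some $s>d$. Then, almost surely,*
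$$\sup_{0<h\le h_+}|nh^dQ_n(w,h)-\theta\overline w|\to0,\qquad\sup_{h>0}\frac1{R_n(h)}\Big|Q_n(w,h)-\frac{\theta\overline w}{nh^d}\Big|\to0.\tag{3.4}$$

*Proof:* By Plancherel's formula, $V_{n,h}=nh^dQ_n(|\mathcal F\varphi|^2,h)$. Apply Lemma 3.2 to a $\varphi$ with $|\mathcal F\varphi|\ge1$ on the unit ball. Almost surely, for large $n$,
$$\int_{|\xi|\le1/h}|\mathcal F\nu_n(\xi)|^2d\xi\le\frac C{nh^d}\qquad\text{for all dyadic } h\le h_+.$$

Fix $s'\in(d,s)$. Let $\mathcal W$ be the separable Banach space of real even continuous $u$ with $(1+|\xi|)^{s'}u(\xi)\to0$ at infinity, under the weighted supremum norm. Summing the last bound over dyadic shells shows that, for large $n$ and dyadic $h\le h_+$, the functionals
$$u\longmapsto nh^dQ_n(u,h)-\theta\overline u$$
are uniformly bounded on $\mathcal W$.

The functions $|\mathcal F\varphi|^2$ span a dense subspace of $\mathcal W$. Indeed, an even $u\in C_c^\infty$ equals $\frac14((u+u_1)^2-(u-u_1)^2)$, where $u_1\in C_c^\infty$ is even and equals $1$ on the support of $u$. The functions $u\pm u_1$ are transforms of real Schwartz functions, and $C_c^\infty$ is dense in the Schwartz space.

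Apply Lemma 3.2 to countably many $\varphi$. Almost surely, the functionals then tend to $0$ uniformly on compact subsets of $\mathcal W$ and in the dyadic $h\le h_+$. A general bandwidth has the form $th$ with $h$ dyadic and $1\le t<2$. The set $\{t^dw(t\,\cdot):1\le t\le2\}$ is compact in $\mathcal W$, so the first limit in (3.4) follows.

It implies the second for $h\le h_+$. For $h\ge h_+$ and large $n$,
$$|Q_n(w,h)|\le CQ_n\big((1+|\cdot|)^{-s},h_+\big)\le\frac C{nh_+^d},\tag{3.5}$$
and (3.3) applies. ∎

The linear terms are
$$D_n(h)=\int K_h*f\,d\nu_n,\qquad\Gamma_n(h)=\langle K_h*\nu_n,\,K_h*f-f\rangle.$$
For independent samples one usually compares $D_n(h)$ with $\int f\,d\nu_n$. Here $f$ may be too rough for covariances to give a useful bound on that integral, so we compare two bandwidths directly.

**Lemma 3.4.** *Suppose* (A1)–(A3) *hold. Then, almost surely,*
$$\sup_{h>0}\frac{|\Gamma_n(h)|}{R_n(h)}\to0,\qquad\sup_{h,h'>0}\frac{|D_n(h)-D_n(h')|}{R_n(h)+R_n(h')}\to0 .$$

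*Proof:* For real even $\chi\in L^2$, let $L_n(\chi)=\int\mathcal F^{-1}(\chi\,\mathcal Ff)\,d\nu_n$. Then $\Gamma_n(h)$ corresponds to the multiplier $\chi=(\kappa^2-\kappa)(h\,\cdot)$, and $D_n(h)-D_n(h')$ to $\chi=\kappa(h\,\cdot)-\kappa(h'\cdot)$. For $h\le h'$ put
$$e_{h,h'}(\xi)=\min(1,|h'\xi|^r)\,(1+|h\xi|)^{-d}.$$
By (A3), the two multipliers are bounded in modulus by $Ce_{h,h}$ and $Ce_{h,h'}$, respectively.

We need two estimates. The first follows from the Cauchy–Schwarz inequality, with (3.4) and (3.5) applied to $w=(1+|\cdot|)^{-2d}$. Almost surely, for large $n$, simultaneously for all $h\le h'$, $\varepsilon>0$ and $\chi$,
$$|\chi|\le\varepsilon\,e_{h,h'}\quad\Longrightarrow\quad|L_n(\chi)|\le C\varepsilon\left(\frac{B(h')}{n\min(h,h_+)^d}\right)^{1/2}.\tag{3.6}$$
The second is that, for $h\le1$,
$$|\chi|\le e_{h,h}\quad\Longrightarrow\quad\mathbb EL_n(\chi)^2\le\frac{CB(h)}{nh^{d/b}}.\tag{3.7}$$

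To prove (3.7), let $u\in L^2$ have its transform supported in the centered ball of radius $\Lambda\ge1$. Its Lipschitz constant is at most $C\Lambda^{1+d/2}\|u\|$. Lemma 2.1 and the boundedness of $f$ give
$$\sum_j|\operatorname{Cov}(u(X_0),u(X_j))|\le C\|u\|^2\sum_j\min(1,\Lambda^{d+2}|j|^{-a})\le C\|u\|^2\Lambda^{d/b}.$$
Now split $\chi\,\mathcal Ff$ over the ball $|h\xi|\le1$ and the shells $2^{l-1}<|h\xi|\le2^l$, $l\ge1$. The $l$th piece has norm at most $C2^{-ld}B(h)^{1/2}$, and for it $\Lambda=2^l/h$. Minkowski's inequality yields (3.7).

Let $h_-=n^{-2/d}$. By (2.2), it suffices to treat $h\le h'$ lying in the same one of the intervals $(0,h_-]$, $[h_-,h_+]$, $[h_+,\infty)$, with $h=h'$ in the case of $\Gamma_n$. In the first interval, (3.6) gives the bound $C(nh^d)^{-1/2}\le Cn^{-1/2}R_n(h)$. In the third, (3.6) and (3.3) give the bound $Cn^{-1/4}B(h')$.

For the middle interval fix $t\in(1,2]$, and let $N/2<n\le N$. Consider the $O(\log N)$ integer powers $g$ of $t$ in $[\frac12N^{-2/d},(N/2)^{-\gamma}]$. Since $R_n(g)^2\ge C^{-1}B(g)/(Ng^d)$, (3.7) and (2.3) give
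$$\mathbb E\max_{N/2<n\le N}\frac{\Gamma_n(g)^2+(D_n(g)-D_n(tg))^2}{R_n(g)^2}\le Cg^{d-d/b}\log^2N\le CN^{-\gamma(d-d/b)}\log^2N.$$
As $b>1$, the Borel–Cantelli lemma shows that $\Gamma_n(g)$ and $D_n(g)-D_n(tg)$ are almost surely $o(R_n(g)/\log n)$, uniformly in $g$. Telescoping and (2.2) prove both claims on this grid.

Finally,
$$\varepsilon(t)=\sup_{1\le u\le t}\ \sup_{\xi\neq0}\frac{|\kappa(u\xi)-\kappa(\xi)|}{e_{1,1}(\xi)}\longrightarrow0\qquad\text{as } t\downarrow1.$$
This follows from the third item of (A3) near $0$, from the first item near infinity, and from uniform continuity in between. The increments of $\kappa^2-\kappa$ are bounded by a constant times those of $\kappa$. So, for $g\le h<tg$, (3.6) gives
$$|\Gamma_n(h)-\Gamma_n(g)|+|D_n(h)-D_n(g)|\le C\varepsilon(t)R_n(g).$$
Also $R_n(g)\le CR_n(h)$, and these last constants do not depend on $t$. Let $t$ decrease to $1$ along a sequence. ∎

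We can now describe the error of the estimator for all bandwidths at once.

**Theorem 3.5.** *Suppose* (A1)–(A3) *hold. Then $\theta<\infty$ and, almost surely,*
$$\sup_{h>0}\left|\frac{\mathrm{ISE}_n(h)}{\|K_h*f-f\|^2+\theta\|K\|^2/(nh^d)}-1\right|\longrightarrow0 .$$

*Proof:* We have $\mathrm{ISE}_n(h)=B(h)+2\Gamma_n(h)+Q_n(\kappa^2,h)$ and $\overline{\kappa^2}=\|K\|^2$. Apply Lemmas 2.2, 3.3 and 3.4. ∎

**Theorem 3.6.** *Suppose* (A1)–(A3) *hold. Almost surely, $\mathrm{CV}_n$ attains its minimum on $(0,\infty)$ for all large $n$, and every choice of minimizers $\widehat h_n$ satisfies*
$$\frac{\mathrm{ISE}_n(\widehat h_n)}{\inf_{h>0}\mathrm{ISE}_n(h)}\longrightarrow1 .$$

*Proof:* Expanding the empirical measure around $f$ gives
$$\frac1{n^2}\sum_{i,j=1}^nK_h(X_i-X_j)=\langle f,\widehat f_{n,h}\rangle+D_n(h)+Q_n(\kappa,h).$$
The pairs omitted in (2.1) contribute $K(0)T_n/(n^2h^d)$ to this sum. Hence
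$$\mathrm{CV}_n(h)=\mathrm{ISE}_n(h)-\|f\|^2-2D_n(h)-2\left(Q_n(\kappa,h)-\frac{K(0)T_n}{n^2h^d}\right).\tag{3.8}$$
Since $\overline\kappa=K(0)$, Lemmas 2.3 and 3.3 show that the last bracket is $o(R_n(h))$, uniformly in $h$. By Lemma 3.4 and Theorem 3.5, almost surely there are $\varepsilon_n\to0$ such that, for all $h,h'>0$,
$$\big|\mathrm{CV}_n(h)-\mathrm{CV}_n(h')-R_n(h)+R_n(h')\big|\le\varepsilon_n\big(R_n(h)+R_n(h')\big).\tag{3.9}$$
Therefore $(1-\varepsilon_n)R_n(\widehat h_n)\le(1+\varepsilon_n)\inf_hR_n(h)$ for any minimizer, and Theorem 3.5 gives the stated limit.

It remains to check existence. The functions $K$ and $K*K$ are continuous and vanish at infinity. So $\mathrm{CV}_n$ is continuous, tends to $0$ as $h\to\infty$, and satisfies
$$h^d\,\mathrm{CV}_n(h)\longrightarrow T_n\|K\|^2/n^2>0\qquad\text{as } h\to0.\tag{3.10}$$
At $h=n^{-1/(2d)}$ we have $R_n(h)\to0$ and $|D_n(h)|\le Q_n(\kappa^2,h)^{1/2}\|f\|\to0$. By (3.8), $\mathrm{CV}_n(h)\to-\|f\|^2<0$ along these bandwidths. Thus the minimum is attained for large $n$. ∎

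Association entered only through Lemma 2.1. Both theorems therefore hold for any stationary square integrable sequence with a bounded density that satisfies that inequality with coefficients as in (A2). This includes quasi-associated sequences (see [2]), with absolute values in the definition of $c_j$.

## 4. Convergence rates and examples

We first derive rates from the two theorems and describe what happens when the ties are kept. We then show that the exponent in (A2) cannot be lowered, whatever estimator is used.

### 4.1. Smooth densities

**Proposition 4.1.** *Suppose* (A1)–(A3) *hold, and $\int|\xi|^{2s}|\mathcal Ff(\xi)|^2d\xi<\infty$ for some $s\in(0,r]$. Then, almost surely,*
$$\mathrm{ISE}_n(\widehat h_n)=O\big(n^{-2s/(2s+d)}\big).$$
*If $s=r$, put*
$$\beta=(2\pi)^{-d}\int\Pi^2|\mathcal Ff|^2,\qquad h_n^*=\left(\frac{d\,\theta\|K\|^2}{2r\beta n}\right)^{1/(2r+d)}.$$
*Then, almost surely, $\widehat h_n\sim h_n^*$ and $\mathrm{ISE}_n(\widehat h_n)\sim(1+2r/d)\beta(h_n^*)^{2r}$.*

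*Proof:* By Theorems 3.5 and 3.6, $\mathrm{ISE}_n(\widehat h_n)\sim R_n(\widehat h_n)\sim\inf_hR_n(h)$. The first claim follows from $B(h)\le Ch^{2s}$.

If $s=r$, dominated convergence gives $B(h)\sim\beta h^{2r}$ as $h\to0$. So, whenever $u_nh_n^*\to0$,
$$R_n(u_nh_n^*)\sim\beta(h_n^*)^{2r}\Big(u_n^{2r}+\frac{2r}du_n^{-d}\Big).\tag{4.1}$$
The bracket has its only minimum at $u_n=1$ and tends to infinity at $0$ and at $\infty$. Since $\widehat h_n\to0$ by (2.2), the result follows. ∎

These are the rates for independent samples, with no logarithmic loss. They are reached without knowledge of $s$, $a$ or $\theta$. On the line they hold for geometrically decreasing covariances, and for polynomially decreasing ones with $a>3$. The latter is the class for which [11, Section 4.2], working with pointwise and uniform errors, obtained no almost sure rate.

### 4.2. The ordinary criterion

Summing over $i\ne j$ in (2.1) gives
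$$\mathrm{CV}^\circ_n(h)=\mathrm{CV}_n(h)-\frac{2K(0)(T_n-n)}{n^2h^d}.$$

**Proposition 4.2.** *Suppose* (A1)–(A3) *hold and $K(0)>0$. Let*
$$\varrho=1-\frac{2K(0)(\theta-1)}{\theta\|K\|^2}.$$
*The following hold almost surely.*

(i) *If $\theta=1$, Theorem 3.6 holds for $\mathrm{CV}_n^\circ$.*

(ii) *If $0<\varrho<1$ and $\int|\xi|^{2r}|\mathcal Ff|^2<\infty$, minimizers $h_n^\circ$ of $\mathrm{CV}_n^\circ$ satisfy*
$$\frac{\mathrm{ISE}_n(h_n^\circ)}{\inf_h\mathrm{ISE}_n(h)}\longrightarrow\frac{d\varrho^{2r/(2r+d)}+2r\varrho^{-d/(2r+d)}}{2r+d}>1 .$$

(iii) *If $\varrho<0$, then for all large $n$, $\mathrm{CV}^\circ_n(h)\to-\infty$ as $h\to0$.*

*Proof:* In case (i), $T_n=n$. In case (ii), Lemma 2.3 shows that (3.9) holds for $\mathrm{CV}_n^\circ$, with $\varrho\theta$ replacing $\theta$ in $R_n$. Hence $h_n^\circ\sim\varrho^{1/(2r+d)}h_n^*$, and (4.1) gives the limit. Case (iii) follows from (3.10) and Lemma 2.3. ∎

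The moving minima mentioned in [11] show that the collapse in (iii) occurs in the simplest examples. Let $X_j=\min(W_j,W_{j+1})$, with the $W_j$ independent and uniform on $[0,1]$. Then $\theta=5/3$. For the Gaussian kernel $K(0)/\|K\|^2=\sqrt2$, so $\varrho=1-4\sqrt2/5<0$. The ordinary criterion is eventually unbounded below, while (2.1) is optimal.

For an example of (i), take the stationary solution of $X_j=(X_{j-1}+\zeta_j)/2$, with independent fair Bernoulli variables $\zeta_j$. It is associated, has a uniform marginal and geometric covariances, and has no ties. Its pairs are singular and lie off the diagonal, so neither joint densities nor the diagonal decomposition of [11] are available.

### 4.3. Slowly decreasing covariances

When $a<1+2/d$, the dependence can produce fine oscillations that last through the sample and cannot be told apart from features of $f$. To preserve association, we let the oscillations in different places evolve independently. A few of them will then change during the sample, and these changes must be concealed. The following lemma does this exactly.

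**Lemma 4.3.** *Let $n\ge2$. For each integer $L\ge n$ there is a stationary $\{0,1\}$-valued sequence $(\sigma_j^L)$, which is a nondecreasing function of independent variables, with $\sigma^L_0$ and $\sigma^L_j$ independent for $j\ge3L$. If $L\ge256n$, then $\mathbb E\sigma_0^L\in[\frac1{16},\frac{15}{16}]$, and the law $\pi_L$ of $(\sigma^L_1,\dots,\sigma^L_n)$ satisfies*
$$\pi_L=\alpha\,\pi_n+\alpha_0\,\delta_{(0,\dots,0)}+\alpha_1\,\delta_{(1,\dots,1)},\qquad0<\alpha\le\frac{16n}L,\quad\alpha_0,\alpha_1\ge0.\tag{4.2}$$

*Proof:* Let the $\zeta_i$ be independent Bernoulli variables with mean $1/L$. Put $\sigma_j^L=0$ if there is $t$ such that $j\in[t,t+n-1]$ and $\zeta$ vanishes on $[t-L+1,t+n-1]$. Otherwise put $\sigma^L_j=1$. Stationarity, monotonicity and the range of dependence are immediate, and runs of zeros have length at least $n$.

The event $\{\sigma^L_{j-1}=0,\ \sigma^L_j=1\}$ occurs exactly when $\zeta_j=1$ and the preceding $L+n-1$ variables $\zeta_i$ vanish. Its probability is
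$$\vartheta_L=\frac1L\Big(1-\frac1L\Big)^{L+n-1}\in\Big[\frac1{16L},\frac1L\Big].$$
By stationarity, the opposite change has the same probability. Further, $\zeta_j=1$ forces $\sigma^L_j=\dots=\sigma^L_{j+L-1}=1$, so runs of ones also have length at least $n$.

Consequently $\pi_L$ gives mass $\vartheta_L$ to every word with exactly one change, and no mass to words with more changes. With $\alpha=\vartheta_L/\vartheta_n$, the signed measure $\pi_L-\alpha\pi_n$ is therefore carried by the two constant words.

Suppose $L\ge256n$. The word of zeros has $\pi_L$-mass at least $(1-1/L)^{L+n-1}\ge1/16$. The word of ones has mass at least $1-(1-1/L)^{L-n+1}\ge1/16$. Since $\alpha\le1/16$, all the claims follow. ∎

**Theorem 4.4.** *Suppose* (A3) *holds and $0<a<1+2/d$. There is $\delta>0$ with the following property. For any sequence of $L^2$-valued estimators $\widetilde f_n=\widetilde f_n(X_1,\dots,X_n)$, there is a sequence satisfying* (A1), *with $c_j=O(j^{-a})$ and with uniformly bounded bivariate densities, such that*
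$$\mathrm P\Big(\|\widetilde f_n-f\|^2\ge n^\delta\inf_{h>0}\mathrm{ISE}_n(h)\Big)\ge\frac14\qquad\text{for infinitely many } n.$$
*In particular, no bandwidth selector is asymptotically optimal for all such sequences, even in probability.*

*Proof: Step 1: a family of associated sequences.* Fix a nonzero smooth $\psi\ge0$, supported in $(0,1)^d$, with $|\nabla\psi|\le1/3$. For a cube $Q=z+\varepsilon[0,1)^d\subset[0,1]^d$, put
$$\psi_Q(y)=\varepsilon\psi((y-z)/\varepsilon),\qquad g_Q=-\partial_1\psi_Q.$$
Take countably many disjoint cubes and numbers $s_Q\in[-1,1]$. With $e_1$ the first basis vector, the map $y\mapsto y-\sum_Qs_Q\psi_Q(y)e_1$ is a bijection of $[0,1]^d$ preserving each $Q$. Let $\Phi(\cdot,s)$ be its inverse. It sends the uniform distribution to the density $\mathbf 1_{[0,1]^d}+\sum_Qs_Qg_Q$, which is at most $4/3$.

The map $\Phi(u,s)$ alters only the first coordinate of $u$. This coordinate is nondecreasing in $u_1$ and in each $s_Q$, and is $\frac12$-Lipschitz in each of $u_2,\dots,u_d$. Let $A$ be the invertible matrix with diagonal entries $2$ and all other entries $1$. Then every coordinate of $A\Phi(u,s)$ is nondecreasing in all the arguments.

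Give each cube a stationary sequence $(s_{Q,j})_j$ with values in $[-1,1]$. It is either a constant, or a sequence from Lemma 4.3 minus a constant. These sequences are independent of each other and of independent uniform vectors $U_j$. Define
$$Y_j=\Phi(U_j,(s_{Q,j})_Q),\qquad X_j=AY_j .$$
The sequence $(X_j)$ is associated, being a nondecreasing function of independent variables. It satisfies (A1). Its bivariate densities are uniformly bounded, because the $X_j$ are independent given the $s_{Q,j}$. Since $\int y\,g_Q(y)\,dy=e_1\int\psi_Q$, for $j\ne0$ we have
$$c_j=(d+1)^2\sum_Q\Big(\int\psi_Q\Big)^2\operatorname{Cov}(s_{Q,0},s_{Q,j}).\tag{4.3}$$

Passing from $X_j$ to $Y_j$ multiplies all squared errors by the same constant, and replaces $K$ by $|\det A|\,K(A\,\cdot)$, which again satisfies (A3). So we work with $(Y_j)$, keeping the notation $f$, $\widetilde f_n$, $K$.

*Step 2: two models with the same sample distribution.* Fix $\tau>0$ with $a(d+2\tau)<d+2$. The cubes are chosen in stages, each with its own sample size. Put $n_0=2$. At stage $l\ge1$, take a dyadic cube $E_l\subset[0,1]^d$, disjoint from the earlier ones, with volume $|E_l|\le2^{-l}n_{l-1}^{-2}$. Divide it into dyadic cubes $Q$ of side $\varepsilon$, to be chosen small, and set
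$$n=n_l=\lceil\varepsilon^{-d-\tau}\rceil,\qquad L=\lceil\varepsilon^{-d-2\tau}\rceil,\qquad p=\mathbb E\sigma_0^L.$$
Let $f_0$ be the marginal density produced by the earlier stages. Consider two ways to continue.

- In model I, every new cube receives a copy of $\sigma^L-p$. Then $f=f_0$.
- In model II, the new cubes are assigned independently at random. Each receives a copy of $\sigma^n-p$ with probability $\alpha$, the constant $-p$ with probability $\alpha_0$, and the constant $1-p$ with probability $\alpha_1$. Here $f$ denotes the marginal density given the assignment.

By (4.2), after averaging over the assignment, $(Y_1,\dots,Y_n)$ has exactly the same law in the two models.

Whatever the choice, this stage contributes to (4.3) at most
$$C|E_l|\,\varepsilon^{d+2}\,\mathbf 1\{j<3L\}\le C|E_l|\,j^{-a},$$
with $C$ independent of $l$. So the final sequence will satisfy $c_j=O(j^{-a})$.

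*Step 3: each model has a good bandwidth.* Below, $C_l$ denotes constants that may depend on the earlier stages but not on $\varepsilon$. Condition on the assignment and on all the $s_{Q,j}$. The $Y_j$ are then independent, and the average of their first $n$ densities is $f+u_{\rm old}+u_{\rm new}$. Here $u_{\rm old}$ and $u_{\rm new}$ are the sums, over the old and the new cubes, of
$$\Big(\frac1n\sum_{j=1}^ns_{Q,j}-\mathbb Es_{Q,0}\Big)g_Q,$$
the expectations being taken given the assignment. The old cubes are finitely many and their sequences have finite range, so $\mathbb E\|u_{\rm old}\|^2\le C_l/n$. Hence
$$\mathbb E\,\mathrm{ISE}_n(h)\le3\,\mathbb E\|K_h*f-f\|^2+3\,\mathbb E\|K_h*u_{\rm new}\|^2+\frac{C_l}n+\frac{\|K\|^2}{nh^d}.\tag{4.4}$$
Let $r_0=\min(r,1/4)$. The function $f_0$ is the indicator of a cube plus a smooth compactly supported function, so $\int|\xi|^{2r_0}|\mathcal Ff_0|^2\le C_l$.

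In model I take $h=\varepsilon^{1/2}$. The first term in (4.4) is at most $C_l\varepsilon^{r_0}$. The function $u_{\rm new}$ is a partial derivative of a function with norm $O(\varepsilon)$, and $|\xi||\kappa(\xi)|$ is bounded. So $\|K_h*u_{\rm new}\|^2\le C\varepsilon^2/h^2=C\varepsilon$.

In model II take $h=\varepsilon^{1+\tau/(2d)}$. We have $\|f-f_0\|\le C$ and $\|\nabla(f-f_0)\|\le C/\varepsilon$. So the first term in (4.4) is at most $C_l(h/\varepsilon)^{2r_0}$. The function $u_{\rm new}$ vanishes on the cubes that received a constant, so $\mathbb E\|K_h*u_{\rm new}\|^2\le C\alpha\le C\varepsilon^\tau$.

In both models $1/(nh^d)\le\varepsilon^{\tau/2}$. Therefore $\mathbb E\,\mathrm{ISE}_n(h)\le C_ln^{-3\delta}$ for some $\delta\in(0,1)$ depending only on $d$, $r$ and $\tau$. Thus, in each model,
$$\mathrm P\big(\mathrm{ISE}_n(h)\le n^{-2\delta}\big)\longrightarrow1\qquad\text{as }\varepsilon\to0.\tag{4.5}$$

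*Step 4: the estimator fails in one of the models.* Let $\Delta_l=|E_l|^{1/2}\|\partial_1\psi\|/64$, which does not depend on $\varepsilon$. In model II, with probability tending to $1$, at least half of the new cubes receive a constant. These constants have modulus at least $1/16$, so in that case $\|f-f_0\|\ge2\Delta_l$.

The event $\{\|\widetilde f_n-f_0\|\ge\Delta_l\}$ has the same probability in both models. If this probability is at least $1/2$, adopt model I. Otherwise the triangle inequality shows that, in model II, $\|\widetilde f_n-f\|\ge\Delta_l$ with probability at least $1/2-o(1)$. In view of (4.5), for every small enough $\varepsilon$, either model I or some fixed assignment of model II satisfies
$$\mathrm P\big(\|\widetilde f_n-f\|\ge\Delta_l,\ \ \mathrm{ISE}_n(h)\le n^{-2\delta}\big)\ge\tfrac13 .\tag{4.6}$$
Adopt that continuation, with $\varepsilon$ so small that also $n>\max(12,n_{l-1},2/\Delta_l)$ and $n^\delta\ge16/\Delta_l^2$.

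The later stages act on a set of volume at most $n^{-2}$. They change $(Y_1,\dots,Y_n)$ with probability at most $1/n\le1/12$, and change $f$ by at most $1/n$ in norm. So, for the final sequence and $n=n_l$, (4.6) gives, with probability at least $1/4$,
$$\|\widetilde f_n-f\|^2\ge\frac{\Delta_l^2}4\qquad\text{and}\qquad\inf_h\mathrm{ISE}_n(h)\le4n^{-2\delta}.$$
The ratio of these two bounds is at least $n^\delta$, for every $l$. ∎
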